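# Instability of Prediction-Correction with Warm-Started BFGS on Forward-Backward Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction-correction for a time-varying quadratic cost with a convex regularizer, when unit BFGS steps are taken on the forward-backward envelope and the BFGS matrix is stored between samples. Without a regularizer, the tracking error tends to zero. With an $\ell_1$ regularizer, a bounded and arbitrarily slow signal can produce error bursts that grow exponentially in time, whatever the sampling period and the numbers of steps. With one step per phase, such bursts occur for every Hessian and every Lipschitz regularizer that is not affine, in every dimension above one. A single comparison of envelope values per step restores a uniform error bound.

## 1. Introduction

This paper concerns the tracking of

$$x^*(t)=\arg\min_{x\in\mathbb R^n}\Big\{\tfrac12x^\top Qx-b(t)^\top x+g(x)\Big\},\tag{1}$$

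where $Q$ is positive definite, $g$ is convex, and the signal $b$ is observed at the times $t_k=kT_{\rm s}$. Online sparse regression is the standard example.

Bastianello, Simonetto and Carli [1] track such trajectories by a prediction-correction scheme. Its inner solver is the BFGS method of [2], applied to the *forward-backward envelope* (FBE) of [3]. For quadratic costs the FBE is smooth and strongly convex, and for this reason they suggest omitting the line search [1, Remark 4 and Sec. 4]. They do not specify what becomes of the BFGS matrix between samples. Storing it is attractive, since $Q$ never changes and a few steps are too few to learn it afresh. We ask: *is it safe to keep updating one BFGS matrix for as long as the signal lasts?*

The tracking analyses in [1, 4, 5, 6] use a uniform contraction property of the inner solver, which is the point in doubt here. The bounded deterioration theory of BFGS [7] controls the matrices when the iterates converge to a point, and in tracking they do not. The trace-determinant estimates of [8, 9] leave room for exponential growth of the inverse matrix. Known difficulties of BFGS involve nonconvex objectives [10], nondifferentiable objectives [11], noisy gradients [12], or a poor initial matrix, which only delays convergence on a quadratic [13]. In our setting the gradients are exact, each envelope is smooth and strongly convex, and its condition number can be arbitrarily close to one. To our knowledge the question has not been studied.

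Our contributions are: *(i)* a proof that the tracking error can have exponentially growing bursts on $\ell_1$ denoising, for all horizons and sampling periods, even when the method solves every frozen problem; *(ii)* a characterization, for one step per phase, of the Lipschitz regularizers for which this happens; *(iii)* an error bound that holds for arbitrary matrices once one envelope test is added.

**Remark 1.** The term *bursting* comes from adaptive control, where it is associated with poor excitation [14]. Here the matrix can degenerate even while the step directions are uniformly linearly independent (Sec. A.5).

**Organization.** Sec. 2 defines the algorithm and Sec. 3 states the results. Sec. 4 works through an example and Sec. 5 concludes. All proofs are in the Appendix.

**Basic definitions.** We write $\Gamma_0(\mathbb R^n)$ for the proper closed convex functions, $g^\gamma$ for the Moreau envelope of $g$, $\operatorname{sat}$ for the projection onto $[-1,1]^n$, $\mathbf 1$ for the all-ones vector, and $x_k^*=x^*(t_k)$. The relation $\asymp$ means equality up to positive constant factors.

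## 2. Prediction-Correction with a Stored Matrix

The following assumptions hold throughout. They are those of [1], specialized to (1).

**Assumption 1.** $mI\preceq Q\preceq LI$ with $m>0$, $g\in\Gamma_0(\mathbb R^n)$, and $\gamma\in(0,1/L)$.

**Assumption 2.** The signal is $C^2$, with $\|\dot b(t)\|\le C_0$ and $\|\ddot b(t)\|\le C_3$.

### 2.1. Prediction-correction

Let $\Phi_b(x)=\frac12x^\top Qx-b^\top x+g(x)$. The Taylor model of [1] at time $t_k$ is $\Phi_b$ with $b=b(t_k)+T_{\rm s}\dot b(t_k)$. The correction problem is $\Phi_b$ with $b=b(t_{k+1})$. The two phases therefore differ only in the vector $b$.

### 2.2. Forward-backward envelope

Put

$$S=I-\gamma Q,\qquad H=SQ,\qquad \rho=1-\gamma m,\qquad \kappa=1/(\gamma m).$$

The forward-backward map $\mathcal T(x)=\operatorname{prox}_{\gamma g}(Sx+\gamma b)$ is a $\rho$-contraction whose fixed point minimizes $\Phi_b$. The FBE and its gradient are [2]

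$$\begin{aligned}M(x)&=\min_z\Big\{\Phi_b(z)+\tfrac1{2\gamma}(z-x)^\top S(z-x)\Big\}\\&=\tfrac12x^\top Hx-b^\top Sx+g^\gamma(Sx+\gamma b)-\tfrac\gamma2\|b\|^2,\\ \nabla M(x)&=\gamma^{-1}S(x-\mathcal T(x)).\end{aligned}\tag{2}$$

Thus $M$ and $\Phi_b$ have the same minimizer, and the curvature of $M$ lies between $H$ and $S/\gamma\preceq\kappa H$.

### 2.3. The algorithm

A *step* acts on a point $x$ and a matrix $B\succ0$. If $\nabla M(x)=0$, the step is *idle* and changes nothing. Otherwise it computes

$$\begin{gathered}s=-B^{-1}\nabla M(x),\qquad w=x+s,\qquad y=\nabla M(w)-\nabla M(x),\\ B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y},\qquad x^+=\mathcal T(w).\end{gathered}\tag{3}$$

This is the inner iteration of [1, 2] with unit step-size. Strong convexity gives $s^\top y>0$, so $B^+\succ0$. A *guarded* step is the same, except that it sets $x^+=\mathcal T(x)$ when $M(w)>M(x)$.

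> **Algorithm 1.** *Input:* $x_0$, $B_0\succ0$, $\gamma$, horizons $P\ge0$ and $C\ge1$. For $k=0,1,\dots$:
>
> 1. From $(x_k,B_k)$, take $P$ steps with $b=b(t_k)+T_{\rm s}\dot b(t_k)$.
> 2. Continue with $C$ steps with $b=b(t_{k+1})$.
> 3. Call the resulting pair $(x_{k+1},B_{k+1})$.

Steps are unguarded unless stated otherwise.

## 3. Stability Analysis

We say that Algorithm 1 *bursts* on a signal if

$$\limsup_{k\to\infty}\frac1k\ln\|x_k-x_k^*\|>0.\tag{4}$$

The first theorem treats the simplest nonsmooth instance of (1), for all parameters of the algorithm. The second treats general data.

**Theorem 1.** *Let $n\ge2$, $Q=I$ and $g=\|\cdot\|_1$. Fix any $\gamma\in(0,1)$, $P\ge0$, $C\ge1$, $T_{\rm s}>0$, $x_0$ and $B_0\succ0$.*

*(a) For all $C_0,C_3>0$, there is a bounded $C^\infty$ signal satisfying Assumption 2 on which Algorithm 1 bursts.*

*(b) If $\gamma>2/3$, Algorithm 1 converges on every constant signal, with R-linear factor at most $2(1-\gamma)/\gamma$ per step.*

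**Theorem 2.** *Fix $Q$, $g$, $\gamma$, $T_{\rm s}$, $x_0$ and $B_0\succ0$.*

*(a) For all horizons and all signals satisfying Assumption 2, $\|x_k-x_k^*\|\le e^{O(k)}$.*

*(b) If $g$ is affine, then $\|x_k-x_k^*\|\to0$ for all horizons and all such signals.*

*(c) Let $n\ge2$, $P\le1$ and $C=1$. If $g$ is Lipschitz and not affine, Algorithm 1 bursts on some bounded $C^\infty$ signal with bounded derivatives.*

**Theorem 3.** *With guarded steps, for all $P\ge0$ and $C\ge1$,*

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\rho^{P+C}C_0T_{\rm s}+\rho^CC_3T_{\rm s}^2/2}{m(1-\rho^{P+C})}.$$

*The bound holds for any solver whose steps have the form $x^+=\mathcal T(w)$ with $M(w)\le M(x)$.*

By Theorem 1(b), the bursts cannot be explained by a failure of unit steps on static problems. By Theorem 2(a), their exponential growth is the fastest order possible. Parts (b) and (c) of Theorem 2 give a dichotomy for Lipschitz regularizers with one step per phase. The unstable side contains every norm, and also smooth penalties such as the Huber function.

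The construction has three parts. During *wind-up*, the signal drives an eigenvalue of $B$ geometrically to zero, although every secant pair is exact. A small move of the signal then triggers a *burst*, in which the error grows at each of the $C$ correction steps. Finally the signal is frozen until the algorithm *recovers*, and the cycle restarts with a longer wind-up.

The burst analysis is inspired by Powell's study of unit steps on planar quadratics [13]. Recovery and the upper bounds use the potential of Byrd and Nocedal [9], of which Theorem 2(b) is a direct consequence. Theorem 3 is a simpler complement. Its one-step factor is the known sharp rate of forward-backward splitting [15].

## 4. Worked Example

Take the problem of Theorem 1 with $\gamma=0.8$, which matches the choice $\gamma=0.8/L$ in [1]. Divide $M$ and $B$ by $\rho=0.2$. Every envelope then has curvature in $[1,5/4]$. Every frozen problem is solved with R-linear factor at most $1/2$, from any point and any matrix.

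Start from $B=I$, the exact Hessian on the full support. Move the signal diagonally so that the second coordinate of the solution becomes zero, as in Sec. A.2. This gives $s\parallel(1,1)$ and $y=\operatorname{diag}(1,5/4)s$, and hence

$$B^+=\frac1{36}\begin{pmatrix}34&2\\2&43\end{pmatrix},\qquad\text{with eigenvalues }\frac{77\pm\sqrt{97}}{72}\approx1.206,\ 0.933.$$

The smaller eigenvalue $\beta$ is already below every curvature of the problem. Moving the signal along the leading eigenvector resets the larger eigenvalue to $1$ and leaves $\beta$ alone. The next loss of a coordinate lowers $\beta$ again.

When the burst is triggered, the error after $C$ corrections is of order $\beta^{-\theta_C}$ as $\beta\to0$, where $\theta_C=\frac12\big(1-(\sqrt2-1)^C\big)$. The exponent increases with $C$, from $\theta_1\approx0.293$ to $\theta_5\approx0.494$ for the horizon used in [1].

## 5. Conclusion

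Strong convexity of the envelope does not justify removing the envelope test when the BFGS matrix is stored. With the test, the tracking bound does not depend on the matrix.

These are worst-case results in exact arithmetic. The signals are tuned to the algorithm and its initial state, and we make no claim about typical signals. The theorems of [1] assume the line search and are not contradicted. We have not extended Theorem 2(c) to longer horizons or to prescribed constants $C_0,C_3$.

## Appendix A. Proofs

### A.1. One-step estimates and recovery

In this subsection we use the variable $H^{1/2}x$. BFGS commutes with linear changes of variable, so $H$ becomes $I$, and $M$ becomes $1$-strongly convex and $\kappa$-smooth. The map $\mathcal T$ is $\ell$-Lipschitz, for some $\ell\ge1$ depending only on $Q$ and $\gamma$.

Let $E$ and $E^+$ be the distances to the current minimizer before and after a non-idle step. Then

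$$\|s\|^2\le s^\top y,\qquad\|y\|^2\le\kappa\,s^\top y,\qquad E\le\|Bs\|\le\kappa E,\tag{5}$$

$$E^+\le\ell\|\nabla M(w)\|\le\ell\kappa\frac{\|y-Bs\|}{\|Bs\|}E.\tag{6}$$

The update satisfies the classical identities

$$\operatorname{tr}B^+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^\top Bs}+\frac{\|y\|^2}{s^\top y},\qquad\det B^+=\frac{s^\top y}{s^\top Bs}\det B.\tag{7}$$

Let $\Psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$. For $z=as+z_\perp$ with $a>0$ and $z_\perp\perp s$, define

$$\Delta(z)=\frac{\|z\|^2}{s^\top z}-\ln\frac{s^\top z}{\|s\|^2}-1=a-1-\ln a+\frac{\|z_\perp\|^2}{a\|s\|^2}\ge0.$$

Put $\delta_y=\Delta(y)$ and $\delta_B=\Delta(Bs)$. By (5) and (7),

$$\Psi(B^+)=\Psi(B)+\delta_y-\delta_B,\qquad\delta_y\le\min\Big\{\kappa,\frac{\|y-s\|^2}{\|s\|^2}\Big\}.\tag{8}$$

The second form of $\Delta$ shows that $\|Bs-s\|/\|s\|\to0$ as $\delta_B\to0$. For $z=Bs$, the ratio $\omega=\|Bs\|/\|s\|$ satisfies $\omega\ge a\ge e^{-\delta_B-1}$ and $\delta_B\ge\omega-\ln\omega-1\ge\omega/2-1$. Together with (6), this gives

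$$\|Bs\|\le(2\delta_B+2)\|s\|,\qquad E^+\le e^{A+\delta_B}E,\qquad A:=\ln(4\ell\kappa^2).\tag{9}$$

**Proof of Theorem 2(a), (b).** Consecutive vectors $b$ differ by at most $2C_0T_{\rm s}$, and the minimizer is Lipschitz in $b$. Each change of $b$ therefore raises $E$ by at most a constant $d$. By (8) and (9), the quantity $\Psi(B)+\ln(1+E)$ rises by at most $\kappa+A$ per step, and by at most $\ln(1+d)$ per change of $b$. This proves (a).

If $g$ is affine, then $y=s$, so the numbers $\delta_B$ are summable by (8). By (6), the factor $\eta_j=E^+/E$ of step $j$ tends to zero, where we set $\eta_j=0$ for idle steps. Since $E_{j+1}\le\eta_jE_j+d$, the sequence $E_j$ is bounded. The error $\eta_jE_j$ after step $j$ thus tends to zero. ∎

**Proof of Theorem 1(b).** Here $\mathcal T$ is a $\rho$-contraction in the new norm too. We may assume that no step is idle. Put $\pi=s^\top y/s^\top Bs$. By (5), $\|s\|\le\pi\|Bs\|\le\pi\kappa E$, so

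$$E^+\le\rho(E+\|s\|)\le\rho\,\pi(\kappa+1/\pi)E.$$

Over $J$ steps, (7) gives $\prod\pi\le(\operatorname{tr}B_0+\kappa J)^n/\det B_0$. Since $1/\pi\le\|Bs\|^2/s^\top Bs$, it also gives $\sum1/\pi\le\operatorname{tr}B_0+\kappa J$. The arithmetic-geometric mean inequality yields $\limsup E_J^{1/J}\le2\kappa\rho=2(1-\gamma)/\gamma$. ∎

**Lemma 1 (recovery).** *Let $g$ be Lipschitz. There is $K_0>0$, depending only on $Q,g,\gamma$, such that the following holds for every fixed $b$ and every initial pair $(x,B)$. Either the iterates converge to the minimizer, or some step has $y\ne Hs$ with both $x$ and $w$ within distance $K_0$ of the minimizer.*

*Proof.* By (6), there is $\delta_0\in(0,1)$ such that $\delta_B<\delta_0$ and $\|y-s\|\le\delta_0\|s\|$ together imply $E^+\le e^{-2}E$. Put $c=2+2(A+1)/\delta_0$. Choose $\eta\in(0,\delta_0]$ with $\eta^2\le\min\{\delta_0/2,1/c\}$.

Call a step *good* if $\delta_B\ge2\kappa$ or $\|y-s\|\le\eta\|s\|$. A good step lowers $c\Psi(B)+\ln E$ by at least $1$:

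- If $\delta_B\ge\delta_0$, then $\delta_y\le\delta_B/2$ by (8), and the change is at most $-c\delta_B/2+\delta_B+A\le-1$.
- If $\delta_B<\delta_0$, the change is at most $c\eta^2-2\le-1$.

So $E\to0$ if all non-idle steps are good.

By (2), $\|y-s\|\le G$ for a constant $G$, because $\nabla g^\gamma$ is bounded. A step that is not good therefore has $y\ne s$ and $\|s\|<G/\eta$. By (5) and (9), it also has $E\le(4\kappa+2)\|s\|$. Both $x$ and $w$ are then within $(4\kappa+3)G/\eta$ of the minimizer. Returning to the original norm only changes the constant. ∎

### A.2. Wind-up for the $\ell_1$ norm

We now work in the setting of Theorem 1(a), where $\rho=1-\gamma$ and $\kappa=1/\gamma$. Put $r=\kappa-1$. Dividing $M$ and $B$ by $\rho$ leaves the iterates unchanged and gives

$$\nabla M(x)=x-b+\operatorname{sat}(b+rx),\qquad\mathcal T(x)=x-\gamma\nabla M(x).\tag{10}$$

We will construct a bounded sequence $b_k$ with $\|b_{k+1}-b_k\|\le\varepsilon$. We join consecutive values by a fixed smooth transition that is flat at both ends. For small enough $\varepsilon\in(0,\gamma]$, the resulting signal satisfies Assumption 2.

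Since $\dot b(t_k)=0$, the algorithm takes $C+P$ consecutive steps with $b_k$ for each $k\ge1$, and $x_k$ is the iterate after the first $C$ of them. We hold each new value for at least two samples, so it receives at least two steps.

The algorithm is *at rest* when $b\in x+\partial g(x)$. We use three moves, each starting and ending at rest.

**Waiting.** Moving $b$ within the convex set $x+\partial g(x)$ makes all steps idle. Any point of this set can be reached in $O(1/\varepsilon)$ samples.

**Sliding.** Let $Bu=\Lambda u$ with $\|u\|=1$, and let $z=x+\tau u$ with $0<|\tau|\le\varepsilon$. Suppose that $x$, $z$ and $x+\tau u/\Lambda$ lie in one closed orthant, with sign vector $\sigma$. This always holds for small $|\tau|$.

Wait until $b=x+\sigma$, then set $b=z+\sigma$. On that orthant $\nabla M(x')=x'-z$. The first step has $y=s=\tau u/\Lambda$. It replaces $\Lambda$ by $1$, leaves $B$ unchanged on $u^\perp$, and ends on the segment $[w,z]$. The second step ends at $z$ without changing $B$.

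Once $\Lambda=1$, further slides move the iterate anywhere on the line $x+\mathbb Ru$ with $B$ unchanged. A bounded distance takes a bounded number of samples.

**Landing.** This move uses only the first two coordinates. If the other coordinates of $x$ vanish and $B$ is block diagonal, they play no role, so we describe it in $\mathbb R^2$. Suppose that

$$B=uu^\top+\beta vv^\top,\quad0<\beta\le1,\quad\|u\|=1,\quad u_1,u_2>0,\quad v=(-u_2,u_1),\tag{11}$$

$$|\chi(u)|\le2+2\kappa,\qquad\text{where }\chi(u):=\frac{u_2^2-u_1^2}{u_1u_2}.\tag{12}$$

Since $\chi^2+4=(u_1u_2)^{-2}$, condition (12) implies $u_1u_2\ge c_*:=\gamma/5$. Suppose also that the line $x+\mathbb Ru$ meets an axis at a nonzero point of norm at most $p_0:=\rho\varepsilon c_*^2$. It then meets both axes at nonzero points of norm at most $p_0/c_*$.

**Lemma 2 (wind-up).** *From such a state with $\|x\|\le1$, a bounded number of samples leads to another such state with $\|x\|\le1$ and $\beta^+\le\beta/(1+\rho^2c_*^2)$.*

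*Proof.* By exchanging the coordinates, assume $u_2\le u_1$. Let $(p,0)$ be the intersection of the line with the first axis. By the symmetry $(x,b)\mapsto(-x,-b)$, assume $p>0$. Choose $0<p'<\min\{p,p_0\}$ and put $\tau=(p-p')/(\rho u_1)\le\varepsilon$.

Slide to $x=(p,0)+\gamma\tau u$, where $b=x+\mathbf 1$. Then subtract $\tau u$ from $b$. This gives $b=(1+p',\,1-\rho\tau u_2)$, whose minimizer is $z=(p',0)$.

On the segment from $x$ to $x-\tau u=(p',-\rho\tau u_2)$, the first argument of $\operatorname{sat}$ in (10) exceeds $1$. The second falls from $1$ to $1-r\tau u_2\ge0$. Hence, on this segment,

$$\nabla M(x')=D(x'-z),\qquad D=\operatorname{diag}(1,\kappa).$$

It follows that $\nabla M(x)=\tau u$, $s=-\tau u$, $y=Ds$ and $\mathcal T(w)=z$. The algorithm is at rest after one step.

Put $a=u^\top Du\in(1,\kappa)$. The new matrix is $B^+=\beta vv^\top+Duu^\top D/a$, with determinant $a\beta$. Its larger eigenvalue is at least $\|Du\|^2/a=(a^2+r^2u_1^2u_2^2)/a>1$. Since $r/a\ge\rho$, its smaller eigenvalue satisfies

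$$\beta^+\le\frac{\beta}{1+r^2u_1^2u_2^2/a^2}\le\frac\beta{1+\rho^2c_*^2}.$$

It remains to control the eigenvectors. Since $B^+u=Du$, we have $B^+=D-\nu vv^\top$ for some $\nu$. Comparing determinants gives $\nu=\kappa/a-\beta\ge ru_1^2/a>0$. The off-diagonal entry $\nu u_1u_2$ is positive, so the leading unit eigenvector $u^+$ can be taken with positive entries. The eigenvector equation gives

$$\chi(u^+)=\frac{B^+_{22}-B^+_{11}}{B^+_{12}}=\chi(u)+\frac r{\nu u_1u_2}.$$

Using $r/\nu\le1+\kappa u_2^2/u_1^2$ and $u_2\le u_1$, we obtain

$$\chi(u)<\chi(u^+)\le\frac{u_2}{u_1}\Big(2+\frac\kappa{u_1^2}\Big)\le2+2\kappa.$$

Thus (12) persists. A short slide from $z$ along $u^+$ restores the form (11). ∎

### A.3. The burst

Put $\theta_j=\frac12\big(1-(\sqrt2-1)^j\big)$. This sequence increases from $\theta_0=0$ and satisfies

$$\theta_{j+2}=1-2\theta_{j+1}+\theta_j,\qquad\theta_{j+2}+\theta_j<2\theta_{j+1}.\tag{13}$$

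**Lemma 3 (burst).** *From a state as in Lemma 2, a bounded number of samples leads to a sample with $\|x_k-x_k^*\|\asymp\beta^{-\theta_C}$ as $\beta\to0$. The constants depend only on $\gamma,\varepsilon,C$.*

*Proof.* Put $X=1/\beta$. Slide along $u$ to a point of bounded norm with both coordinates at least $1$. Then subtract from $b$ the vector

$$q_0=\tfrac\varepsilon2\big(u+X^{\theta_1-1}v\big).$$

By (10), the gradient at the iterate becomes $q_0$. Let $q_j$, $W_j$, $s_j$, $y_j$ be the gradient, inverse matrix and secant pair of the subsequent steps, indexed from $j=0$. We claim that for each fixed $j$, as $X\to\infty$,

$$\|q_j\|\asymp X^{\theta_j},\quad\|s_j\|\asymp X^{\theta_{j+1}},\quad q_j^\top W_jq_j\asymp X^{2\theta_j},\quad\det W_j\asymp X^{1-2\theta_j},\tag{14}$$

and that one of $q_j,s_j$ is asymptotically parallel to $u$ and the other to $v$. For $j=0$ this follows from $s_0=-\frac\varepsilon2(u+X^{\theta_1}v)$ and $2\theta_1<1$.

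Assume the claim for $j$. Since $b$ and $\operatorname{sat}$ are bounded, $y_j=s_j+O(1)$ and $w_j=s_j+o(\|s_j\|)$. All entries of $u$ and $v$ have modulus at least $c_*$, so both coordinates of $w_j$ are large in modulus. So are those of $\mathcal T(w_j)=\rho w_j+O(1)$, with the same signs. The saturation in (10) is therefore equal at the two points, which gives the exact identity

$$q_{j+1}=\rho\nabla M(w_j)=\rho(q_j+y_j).\tag{15}$$

In particular $q_{j+1}=\rho s_j+o(\|s_j\|)$. By (7),

$$\det W_{j+1}=\frac{q_j^\top W_jq_j}{s_j^\top y_j}\det W_j\asymp X^{1-2\theta_{j+1}}.$$

Let $y_j^\perp$ be $y_j$ rotated by a right angle. In the plane, symmetry and the secant equation $W_{j+1}y_j=s_j$ give

$$W_{j+1}=\frac{s_js_j^\top}{s_j^\top y_j}+\frac{\det W_{j+1}}{s_j^\top y_j}\,y_j^\perp(y_j^\perp)^\top.\tag{16}$$

By (15) and the asymptotic orthogonality of $q_j$ and $y_j$, we have $|q_{j+1}^\top y_j^\perp|=\rho|q_j^\top y_j^\perp|\asymp X^{\theta_j+\theta_{j+1}}$.

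Now apply (16) to $q_{j+1}$. By (13), the two terms have norms of order $X^{\theta_{j+1}}$ and $X^{\theta_{j+2}}$. The second dominates, which gives the size and direction of $s_{j+1}$. Their contributions to $q_{j+1}^\top W_{j+1}q_{j+1}$ are of order $X^{2\theta_{j+1}}$ and $X^{\theta_{j+2}+\theta_j}$, and here the first dominates. This completes the induction.

The error after $C$ steps lies between $\|q_C\|/\kappa$ and $\|q_C\|$, so (14) proves the lemma. ∎

### A.4. Overall construction

**Proof of Theorem 1(a).** Start with $b_0=0$ and repeat the following stage forever.

1. Move $b$ to $(K_0+2)\mathbf 1$ in increments of at most $\varepsilon$, and hold it there. The ball of radius $K_0$ about the minimizer lies in the positive orthant, where $y=s$. By Lemma 1 the iterates converge.
2. When the iterate $x$ is within $\varepsilon$ of the minimizer just before a new sample, set $b=x+\mathbf 1$. The algorithm is now at rest.
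3. Make $n$ short slides along an orthonormal eigenbasis of $B$, which gives $B=I$. Then slide to $(p_0,0,\dots,0)$. Conditions (11) and (12) hold with $\beta=1$ and $u=(1,1)/\sqrt2$.
4. Apply Lemma 2 a total of $J$ times, where $J$ exceeds the number of samples elapsed before this item. Then apply Lemma 3.

The burst occurs at a sample $k\le K_1J$, with $K_1$ independent of the stage. For large $J$, its size is at least a fixed multiple of $(1+\rho^2c_*^2)^{\theta_CJ}$. This proves (4). All values of $b$ lie in one bounded set. The algorithm is deterministic, so the construction defines a signal that can be fixed in advance. ∎

**Remark 2.** A line search does not prevent wind-up. For $\gamma\ge1/3$, every unit step in Lemma 2 satisfies $M(w)\le M(x)$. Indeed, its slides have $\Lambda\ge1$, and a landing changes $M$ by $(a/2-1)\|s\|^2$ with $a\le(1+\kappa)/2\le2$. If the gradient then points along $v$, strong convexity rules out all step-sizes above $2\beta$. Backtracking from $1$ can thus need a number of trials proportional to the elapsed time, whereas the guarded step has a fixed cost.

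### A.5. General regularizers

**Proof of Theorem 2(c).** We use the original scaling. Since $P\le1$ and $C=1$, any bounded sequence of vectors $b$ can be supplied to successive steps. It suffices to prescribe $b(t_k)$ and $\dot b(t_k)$ and to interpolate smoothly.

*Controlling a step.* Put

$$\zeta=x+\gamma S^{-1}b,\qquad p(\zeta)=\operatorname{prox}_{\gamma g}(S\zeta),\qquad F(\zeta)=\gamma^{-1}S\big(S\zeta-p(\zeta)\big).$$

The map $F$ is continuous and bounded. The map $p$ is onto, with $p^{-1}(z)=S^{-1}(z+\gamma\partial g(z))$. A step satisfies

$$p(\zeta)=x+\gamma S^{-1}Bs,\qquad x^+=p(\zeta+s),\qquad y=Hs+F(\zeta+s)-F(\zeta).\tag{17}$$

Using $S^2+\gamma H=S$, we deduce

$$S(x^+-x)=Ss+\gamma(Bs-y)=(S^2+\gamma B)s+O(1).\tag{18}$$

We can prescribe any $s$ by solving the first equation of (17) for $\zeta$. Alternatively, we can prescribe any $x^+$. To do so, take $\zeta'\in p^{-1}(x^+)$ and set $\zeta=\zeta'-s$, where

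$$(S^2+\gamma B)s=S^2\zeta'-Sx-\gamma F(\zeta'-s).$$

This equation has a solution by Brouwer's theorem. In both cases, $b$ is bounded in terms of $\|x\|$ and $\|Bs\|$.

*An oblique secant pair.* We claim that there are a differentiability point $\bar p$ of $g$ and a vector $\bar s\ne0$ such that, with $\bar\zeta=p^{-1}(\bar p)$, the vector

$$\bar y=H\bar s+F(\bar\zeta+\bar s)-F(\bar\zeta)$$

is not parallel to $H\bar s$. Note that $F(\bar\zeta)=S\nabla g(\bar p)$. Since $g$ is not affine, two differentiability points have preimages $\zeta_1,\zeta_2$ with $F(\zeta_1)\ne F(\zeta_2)$.

If the claim fails, then $F(\zeta)-F(\zeta_i)=c_i(\zeta)H(\zeta-\zeta_i)$ for all $\zeta$ and $i=1,2$, and $c:=c_1(\zeta_2)\ne0$. Subtracting the two equations shows that $c_1(\zeta)=c_2(\zeta)=c$ off the line through $\zeta_1$ and $\z�_2$. This contradicts the boundedness of $F$.

Choose $H$-orthonormal vectors $e_1\parallel\bar s$ and $e_2$ with $H^{-1}\bar y\parallel\cos\phi\,e_1+\sin\phi\,e_2$, where $0<\phi<\pi/2$. Let $d_1,\dots,d_{n-2}$ complete them to an $H$-orthonormal basis. Put

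$$d_{n-1}=\cos\tfrac\phi2\,e_1+\sin\tfrac\phi2\,e_2,\qquad d_n=\bar s,\qquad\bar x=\bar p-\gamma Q\bar s.$$

*Preparation.* Hold $b=0$ until the iterate is within $K_0$ of the minimizer, which happens by Lemma 1. Then take steps along $d_1,\dots,d_n$ with $\|s\|\le1$ and $\|Bs\|\le1$. By (18), the iterate stays in a fixed bounded set.

A step along $d_i$ makes $d_i^\top Bd_i\le\|d_i\|^2/\gamma$. Any later step raises this quantity by at most $\|d_i\|^2/\gamma$, because $\|y\|^2\le s^\top y/\gamma$. The vectors $d_i$ form a basis. Hence $\|B\|\le K_2$, for a constant $K_2$, whenever each $d_i$ was used in the last $n+3$ steps.

*Wind-up.* For a large number $\lambda$, repeat the following cycle of $n+3$ steps:

1. Take the steps $s=\lambda d_1,\dots,\lambda d_n$.
2. Take $s=\lambda^2\bar s$.
3. Prescribe $x^+=\bar x$.
4. Take $s=\bar s$.

We have $\|B\|\le K_2$ throughout, and by (18) each cycle starts in a fixed bounded set. The following estimates, as $\lambda\to\infty$, are therefore uniform over all cycles.

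After item 1, $x=O(\lambda)$, and the secant equation gives $B\bar s=H\bar s+O(1/\lambda)$. After item 2, (18) gives $x=\lambda^2\bar s+O(\lambda)$, and now $B\bar s=H\bar s+O(\lambda^{-2})$. In item 3, (18) then gives $s=-\lambda^2\bar s+O(\lambda)$, and afterwards $B\bar s=H\bar s+O(1/\lambda)$. In item 4, (17) gives $p(\zeta)=\bar p+O(1/\lambda)$. Since $\partial g$ is bounded, has closed graph, and is a singleton at $\bar p$, it follows that $\zeta\to\bar\zeta$ and $y\to\bar y$.

The inverse $W=B^{-1}$ is updated by

$$W^+=\Pi W\Pi^\top+\frac{ss^\top}{s^\top y}\succeq\Pi W\Pi^\top,\qquad\Pi=I-\frac{sy^\top}{s^\top y}.\tag{19}$$

In items 1–3, $\Pi$ tends to the $H$-orthogonal projector that annihilates the limiting step direction. In item 4, it tends to a projector that maps $e_2$ to $e_2-\tan\phi\,e_1$. The product over one cycle therefore tends to a rank-one matrix $\bar\Pi$. Applying these projectors in turn to $e_2-\tan\phi\,e_1$ shows that it is an eigenvector, with eigenvalue

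$$\Lambda_0=\frac{\cos^2(\phi/2)}{\cos\phi}=\frac{1+\cos\phi}{2\cos\phi}>1.$$

Write $\bar\Pi=\Lambda_0\bar z\xi^\top$ with $\|\bar z\|=\xi^\top\bar z=1$. If $\|\Pi'-\bar\Pi\|\le\eta$ and $z$ lies in the cone $\|z\|\le2\xi^\top z$, then

$$\xi^\top\Pi'z\ge(\Lambda_0-2\eta\|\xi\|)\,\xi^\top z,\qquad\|\Pi'z\|\le(\Lambda_0+2\eta)\,\xi^\top z.$$

For small $\eta$, the cone is invariant and $\xi^\top z$ is multiplied by at least some $\vartheta>1$. Fix $\lambda$ so large that every cycle product is within $\eta$ of $\bar\Pi$. After $J$ cycles, (19) gives $\|W\|\ge c\,\vartheta^{2J}$ for a constant $c>0$.

*Burst.* Insert an idle step if necessary, so that the next step is a correction. Prescribe $s$ so that $Bs$ is a leading unit eigenvector of $W$. Then $b$ and its minimizer are bounded, while $\|s\|=\|W\|$ and $x^+=Ss+O(1)$.

Return to the preparation and repeat, each time taking $J$ larger than the number of steps already elapsed. The vectors $b$ remain bounded, and (4) follows. ∎

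### A.6. Guarded steps

**Proof of Theorem 3.** Fix $b$, and let $x^*$ and $\Phi^*$ be the minimizer and minimum of $\Phi=\Phi_b$. Insert $z=\rho x+(1-\rho)x^*$ in the first formula of (2). Strong convexity and $S\preceq\rho I$ give

$$M(x)-\Phi^*\le\rho\,(\Phi(x)-\Phi^*).$$

For $z=\mathcal T(w)$, the vector $\xi=\gamma^{-1}S(w-z)$ lies in $\partial\Phi(z)$. Hence

$$\Phi(z)-\Phi^*\le\frac{\|\xi\|^2}{2m}\le\frac\rho{1-\rho}\big(M(w)-\Phi(z)\big),$$

which rearranges to $\Phi(z)-\Phi^*\le\rho\,(M(w)-\Phi^*)$. Each step with $M(w)\le M(x)$ therefore multiplies

$$V_b(x):=\sqrt{2(\Phi(x)-\Phi^*)/m}\ \ge\ \|x-x^*\|$$

by at most $\rho$.

Now replace $b$ by $b'$, and put $d=\|b'-b\|$. For every $z$,

$$\Phi_{b'}(x)-\Phi_{b'}(z)\le\tfrac m2V_b(x)^2-\tfrac m2\|z-x^*\|^2+d\big(V_b(x)+\|z-x^*\|\big)\le\tfrac m2\big(V_b(x)+d/m\big)^2.$$

Thus $V_{b'}\le V_b+d/m$.

The vector $b$ changes by at most $C_0T_{\rm s}$ before a prediction, and by at most $C_3T_{\rm s}^2/2$ before a correction. The numbers $V_k=V_{b(t_k)}(x_k)$ are finite for $k\ge1$ and satisfy

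$$V_{k+1}\le\rho^{P+C}\Big(V_k+\frac{C_0T_{\rm s}}m\Big)+\rho^C\frac{C_3T_{\rm s}^2}{2m}.$$

Iterating this inequality proves the theorem. ∎
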